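\documentclass[aps,numerical,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\SUN}{\mathrm{SU}(N)}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\EP}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fL}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{Dynamic Homotopy of Regular Quantum Controls: Generic Scalar Systems at Long Fixed Times and a Criterion for Free Time}
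\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dominy and Rabitz showed that the controls joining two states form a space homotopy equivalent to the loop space of the state manifold, provided that the control terms alone satisfy the Lie algebra rank condition. This hypothesis excludes scalar control. We study invariant systems on compact semisimple groups without it, using $L^p$ controls of unrestricted amplitude, $1\le p<\infty$. For almost every $N$-level Hamiltonian $H_0+\mathcal{E}(t)H_1$ there is a constant $T_*$ such that, at any fixed final time $T>(k+1)T_*$, the regular controls producing any given propagator have the homotopy groups of $\Omega\SUN$ in degrees below $k$. The corresponding statement for open sets of targets needs no regularity restriction. The linear relation between time and degree is optimal. For a controllable system with free final time, the trajectory map is a homotopy equivalence on the regular part of every fiber if and only if the average of the drift over the control group lies in the Lie algebra generated by the control terms.
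\end{abstract}

\maketitle

\section{Introduction}

A quantum control landscape assigns the value of a physical objective to each control field. It factors through the endpoint map, which sends the field to the propagator at the final time. The remaining factor is a function on $\SUN$ and is usually well understood. Whether the optimal fields form one connected family, and more generally what the level sets of the landscape look like, is therefore a question about the fibers of the endpoint map.

Building on the work of Sarychev \cite{Sarychev}, Dominy and Rabitz \cite{DR} proved that this map is a fibration whose fibers are homotopy equivalent to the loop space of the state manifold. They use the $L^1$ topology and a free final time, and they assume that the control vector fields satisfy the rank condition without the help of the drift. Boarotto and Lerario \cite{BL} kept that assumption and treated a fixed time interval in $L^p$, for $p$ below a critical exponent. Caponio, Masiello and Suhr \cite{CMS} considered velocities in half-spaces bounded by a corank one distribution of step two.

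None of these hypotheses holds for the common laboratory Hamiltonian $H_0+\mathcal{E}(t)H_1$. For such systems, \cite{DR} obtains a result only with two levels, free time and the topology of trajectories, by way of Smale's theorem on regular curves \cite{Smale}. Scalar control and fixed final time are named there as cases that the main proof does not reach. Fan et al.\ \cite{Fan} later found numerical evidence that the nearly optimal scalar controls at a fixed time form a path connected set, and left connectedness as a conjecture.

The main result of this paper extends the loop space theorem to almost every scalar system on $\SUN$ at long fixed times. The equivalence holds in a range of degrees that grows linearly with the final time, uniformly in the target, and no scalar system admits faster growth. The hypothesis is an algebraic condition that makes sense for any number of controls and is strictly weaker than that of \cite{DR}. For free final time we obtain a necessary and sufficient condition for the equivalence in all degrees. As an application, the regular part of every level set of an observable landscape is path connected for a generic scalar system at long times, and so is the entire set of controls exceeding any given value below the maximum.

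Our results concern invariant systems on compact semisimple groups, with controls of unrestricted amplitude. Unless the target set is open, the equivalences concern the regular controls, that is, the open dense set on which the endpoint map is a submersion (compare \cite{CKS}). They thus add systems to those covered by \cite{DR,BL}, but do not replace those results on general manifolds.

Several of our tools are known. Replacing the drift by the convex hull of its orbit under the control group is the method of \cite{KBG,AC}, and genericity assumptions like ours appear in \cite{AC}. The generation of brackets by oscillation is classical \cite{KJ,Liu}, and approximate homotopy lifting comes from \cite{CD}. The use of the index of the second variation to move an endpoint follows Agrachev and Sarychev \cite{AS}. That compactness of a semisimple group forces conjugate points was shown for invariant Riemannian metrics in \cite{LLP}. The main new step is an index estimate that is linear in time and uniform over all controls, which allows a whole family of controls to be moved at once without increasing its duration.

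Section \ref{sec:main} states and proves the fixed time and free time theorems. Section \ref{sec:scalar} applies them to scalar quantum control and shows that the linear range is optimal. Section \ref{sec:level} treats landscape level sets, and Section \ref{sec:conclusion} concludes. Three appendices contain the proofs of the supporting lemmas.

\section{Dynamic Homotopy at Fixed and Free Final Time}
\label{sec:main}

Let $G\subset\mathrm{U}(N)$ be a compact connected semisimple Lie group of dimension $n$. Its Lie algebra $\fg$ carries the Hilbert--Schmidt inner product, with norm $|\cdot|$, and $G$ carries the resulting bi-invariant distance $d$. Consider the system
\begin{equation}
\dot U=(X+u(t))U,\qquad U(0)=\Id,\qquad u(t)\in\fa:=\Span\{Y_1,\dots,Y_m\},
\label{eq:system}
\end{equation}
where $X=-iH_0$ and the linearly independent $Y_j=-iH_j$ belong to $\fg$. We call it \emph{controllable} if $X$ and $\fa$ generate $\fg$. Every point of $G$ can then be reached \cite{JS}.

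Fix $1\le p<\infty$. Let $\K_T=L^p([0,T],\fa)$ be the space of controls of duration $T$, and let $\K$ be the union of these spaces over $T>0$. Rescaling time turns a control into a pair $(T,u)\in(0,\infty)\times L^p([0,1],\fa)$ with generator $TX+u$, and we give $\K$ the product topology. Concatenation is continuous, because translations and dilations act continuously on $L^p$.

The endpoint map $\EP(u)=U(T)$ is $C^1$ on $\K_T$, with
\begin{equation}
\EP(u)^{-1}D\EP(u)v=\int_0^T\Ad_{U(t)}^{-1}v(t)\,\rmd t .
\label{eq:derivative}
\end{equation}
A control is \emph{regular} if this linear map is onto $\fg$, and \emph{singular} otherwise. A control containing a regular segment is regular.

For $\X=\K_T$ or $\K$ and for $\A\subset G$, let $\X(\A)$ be the set of controls in $\X$ with endpoint in $\A$. A superscript ``$\reg$'' restricts to regular controls. Let $P(\A)$ be the space of continuous paths in $G$ from $\Id$ to $\A$. For a single target $W$, we have $P(W)\simeq\Omega G$. The \emph{trajectory map} $\tau:\X(\A)\to P(\A)$ sends a control to its trajectory, rescaled to $[0,1]$. A map is \emph{$k$-connected} if, for all basepoints, it is bijective on $\pi_j$ for $j<k$ and surjective on $\pi_k$.

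Let $\fL$ be the Lie algebra generated by $\fa$ and $L$ the corresponding connected subgroup. Its closure $\bar L$ is the \emph{control group}, with Lie algebra $\bar\fL$. Using normalized Haar measure, define
\begin{equation}
B=\conv\{\Ad_gX: g\in\bar L\},\qquad
X_{\av}=\int_{\bar L}\Ad_gX\,\rmd g,\qquad
\fs=\mathbb{R}X+[\bar\fL,X]+\bar\fL .
\end{equation}
Our hypothesis for fixed time is that, for $\lambda\in\fg$,
\begin{equation}
\lambda\perp[\fs,\fs]\ \text{ and }\ \langle\lambda,D-X\rangle\le0\ \text{ for all }D\in B
\quad\Longrightarrow\quad\lambda=0 .
\tag{C}
\end{equation}
The hypothesis $\fL=\fg$ of \cite{DR} implies (C), since $[\fg,\fg]=\fg$. Section \ref{sec:scalar} shows that almost every scalar system on $\SUN$ satisfies (C) as well.

\begin{theorem}[Fixed final time]\label{thm:fixed}
Assume \textup{(C)}. There is a constant $T_*$, depending only on the system, such that the following hold for $\X=\K_T$ whenever $k\ge0$ and $T>(k+1)T_*$.
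\begin{enumerate}
\item[(a)] The map $\EP:\X^{\reg}\to G$ is onto and has the homotopy lifting property for $[0,1]^k$.
\item[(b)] For every nonempty $\A\subset G$, the map $\tau:\X^{\reg}(\A)\to P(\A)$ is $k$-connected.
\item[(c)] For every nonempty open $\A\subset G$, the map $\tau:\X(\A)\to P(\A)$ is $k$-connected.
\end{enumerate}
\end{theorem}

\begin{theorem}[Free final time]\label{thm:free}
Assume that the system is controllable.
\begin{enumerate}
\item[(i)] If $X_{\av}\in\fL$, then \textup{(a)--(c)} hold for $\X=\K$ and all $k$, and $\tau:\K^{\reg}(W)\to P(W)$ is a homotopy equivalence for every $W\in G$.
\item[(ii)] If $X_{\av}\notin\fL$, then for a nonempty open set of targets $W$, the map $\tau$ is injective neither on $\pi_0(\K^{\reg}(W))$ nor on $\pi_0(\K(W))$.
\end{enumerate}
\end{theorem}

We shall use Malcev's theorem \cite[Ch.~1, \S4]{OV}: if $\fh\subset\fg$ is a subalgebra and $\bar\fh$ is the Lie algebra of the closure of its connected subgroup, then
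\begin{equation}
[\bar\fh,\bar\fh]\subset\fh .
\label{eq:malcev}
\end{equation}
It shows that (C) implies controllability. Indeed, if $\fh$ is generated by $X$ and $\fa$, then $[\fs,\fs]$ and $B-X$ lie in $[\bar\fh,\bar\fh]\subset\fh$, so (C) gives $\fh^\perp=0$.

From now on $Z=[0,1]^k$. A \emph{family} is a continuous function of $(z,s)\in Z\times[0,1]$, and it \emph{starts} at its restriction to $s=0$. The proofs first reduce (a)--(c) to the approximate lifting of families and then construct the approximate lifts.

\subsection{Approximate Lifting Determines the Topology of the Fibers}

We need two facts about regular controls, proved in Appendix \ref{app:regular}. The first is an elementary relative of Sontag's universal nonsingular controls \cite{Sontag}.

\begin{lemma}\label{lem:regular}
Suppose that the system is controllable.
\begin{enumerate}
\item[(i)] There is a bounded measurable $\omega:[0,1]\to\fa$ such that every control $(T,v+s\omega)$, with $v$ continuous and $s\ne0$, is regular on every subinterval.
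\item[(ii)] Let $\mathcal{C}\subset\K^{\reg}$ be compact. There are $\epsilon>0$ and a continuous correction map $(u,W)\mapsto u^W\in\K^{\reg}$, defined for $u$ in a neighborhood of $\mathcal{C}$ and $d(\EP(u),W)<\epsilon$, with $\EP(u^W)=W$ and $u^{\EP(u)}=u$. The control $u^W$ has the same duration as $u$ and differs from it by a continuous function.
\end{enumerate}
\end{lemma}

Say that $\X$ has \emph{approximate $k$-lifts} if the following holds. For every continuous $u:Z\to\X$, every family $W_{z,s}$ in $G$ starting at $\EP(u_z)$, and every $\epsilon>0$, some family $u_{z,s}$ in $\X$ starts at $u_z$ and satisfies $d(\EP(u_{z,s}),W_{z,s})<\epsilon$.

\begin{proposition}\label{prop:exact}
Suppose that the system is controllable. If $\K_J$ has approximate $k$-lifts, then \textup{(a)--(c)} hold for $\K_T$ for all $T>J$. If $\K$ has approximate $k$-lifts, then \textup{(a)--(c)} hold for $\K$.
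\end{proposition}

\begin{proof}
Let $\rho_s$ be a standard mollifier of width $s$. Put $R_s(T,u)=(T,\rho_s*u+s\omega)$, with $u$ extended by zero, and let $R_0$ be the identity. This homotopy is continuous, preserves durations, and takes regular values for $s>0$. If $\mathcal{O}\subset\X$ is open, then for small $s$ it deforms any map of pairs $(D^j,S^{j-1})\to(\mathcal{O},\mathcal{O}^{\reg})$ into $\mathcal{O}^{\reg}$. Hence $\mathcal{O}^{\reg}\hookrightarrow\mathcal{O}$ is a weak homotopy equivalence. In particular (b) implies (c), and $\X^{\reg}$ is weakly contractible.

To prove (a), let $u:Z\to\X^{\reg}$ be continuous and let $W_{z,s}$ start at $\EP(u_z)$. Apply Lemma \ref{lem:regular}(ii) to $u(Z)$. For some small $s_0>0$, the formula $u_{z,s}=(R_su_z)^{W_{z,s}}$ gives an exact lift on $0\le s\le s_0$. By Lemma \ref{lem:regular}(i), $u_{z,s_0}$ is regular on every subinterval.

Cut $u_{z,s_0}$ into an initial piece $u'_z$ and a final piece $u''_z$. The cut is made at time $J$ if $\X=\K_T$, and at the midpoint if $\X=\K$. The final pieces form a compact set of regular controls, for which Lemma \ref{lem:regular}(ii) provides some $\epsilon$. Over $s_0\le s\le1$, choose an approximate lift $u'_{z,s}$ of $\EP(u''_z)^{-1}W_{z,s}$ that starts at $u'_z$ and has error less than $\epsilon$. By bi-invariance, $W_{z,s}\EP(u'_{z,s})^{-1}$ is within $\epsilon$ of $\EP(u''_z)$. Correct $u''_z$ so that it has this endpoint, and append it to $u'_{z,s}$. The result continues the exact lift to $s=1$ within $\X^{\reg}$. The lifting property passes to cubes of lower dimension, and path lifting shows that $\EP$ is onto.

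For (b), the usual lifting argument \cite[proof of Thm.~4.41]{Hatcher} shows that
\[
\EP_*:\pi_j\big(\X^{\reg},\X^{\reg}(\A)\big)\to\pi_j(G,\A)
\]
is surjective if homotopies of $(j-1)$-cubes lift, and injective if homotopies of $j$-cubes lift. It is thus bijective for $1\le j\le k$ and surjective for $j=k+1$. The corresponding map for $(P(G),P(\A))$ is bijective for all $j$, and $\tau$ commutes with the endpoint maps. Both total spaces are weakly contractible, so the boundary maps identify the relative homotopy sets with $\pi_{j-1}(\X^{\reg}(\A))$ and $\pi_{j-1}(P(\A))$. This proves (b).
\end{proof}

\subsection{Generalized Controls}

Approximate lifts may be built from a larger class of generators. Fix an interval $[0,\ell]$. For $\Lambda\in L^1([0,\ell],\fg)$, let $\Phi(\Lambda)$ be the value at $\ell$ of the solution of $\dot U=\Lambda U$, $U(0)=\Id$. A \emph{generalized control} is a triple
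\[
(\beta,D,w)\in L^\infty([0,\ell],\mathbb{R})\times L^1([0,\ell],B)\times L^1([0,\ell],\bar\fL)
\]
with $\operatorname{ess\,inf}\beta>0$ and $\int w\,\rmd t\in\fL$. Its \emph{duration} is $\int\beta\,\rmd t$ and its \emph{endpoint} is $\Phi(\beta D+w)$. An ordinary control of duration $T$, rescaled to $[0,\ell]$, is the case in which $\beta=T/\ell$, $D=X$ and $w$ takes values in $\fa$.

The next two lemmas are versions with parameters of standard averaging constructions. They are proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:bracket}
Let the subspace $\fb\subset\fg$ generate the subalgebra $\fh$. Let $\Lambda$ and $y$ be families in $L^1([0,1],\fg)$ and $L^1([0,1],\fh)$, with $y$ starting at $0$. For every $\epsilon>0$ there is a family $y'$ in $C([0,1],\fb)$, starting at $0$, with $d(\Phi(\Lambda+y'),\Phi(\Lambda+y))<\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:relax}
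Let a family of generalized controls start at a continuous map $Z\to\K$. For every $\epsilon>0$ there is a family in $\K$ with the same start, the same durations, and endpoints within $\epsilon$ of the given ones.
\end{lemma}

\subsection{Lifting at a Fixed Final Time}

Assume (C). We construct variations that move the endpoint in a given direction $\mu$, with estimates that do not depend on the control.

Let $\Pi$ be the nearest point projection onto the compact convex set $B$, and put $\Delta(\lambda)=\Pi(X+\lambda)-X$. This function is continuous and satisfies $\langle\lambda-\Delta(\lambda),D-X-\Delta(\lambda)\rangle\le0$ for all $D\in B$. Taking $D=X$ gives
\begin{equation}
\langle\lambda,\Delta(\lambda)\rangle\ge|\Delta(\lambda)|^2 .
\label{eq:Delta}
\end{equation}
If $\Delta(\lambda)=0$, then $\langle\lambda,D-X\rangle\le0$ on $B$. We also use the linear map
\[
\Sigma:\mathbb{R}\oplus\bar\fL\oplus\bar\fL\to\fg,\qquad \Sigma(b,\theta,\psi)=bX+[\theta,X]+\psi ,
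\]
whose image is $\fs$.

Let $J$ be a positive integer and let $u\in\K_J$ have trajectory $U$. Take $\mu\in\fg$ with $|\mu|\le1$, and $\xi=(\xi_1,\dots,\xi_J)\in\fg^J$. For $j-1\le t<j$, set
\[
\lambda(t)=\Ad_{U(t)}\mu,\qquad (b,\theta,\psi)(t)=\Sigma^*\Ad_{U(t)}\xi_j,\qquad
\zeta(t)=\Ad_{U(t)}^{-1}\Sigma\Sigma^*\Ad_{U(t)}\xi_j .
\]
For small $a\ge0$ consider the generator
\begin{equation}
\Lambda_a=(1+ab)\Ad_{\exp(a\theta)}\big(X+a^2\Delta(\lambda)\big)+u+a\psi .
\label{eq:variation}
\end{equation}
If $U_a$ is its trajectory, then $U^{-1}U_a$ has generator $\Ad_U^{-1}(\Lambda_a-\Lambda_0)$. The Magnus expansion gives
\begin{equation}
\Phi(\Lambda_a)=\EP(u)\exp\Big(a\sum_j\Gamma_j\xi_j+a^2Q+O(a^3)\Big),
\label{eq:expansion}
\end{equation}
where
\begin{align*}
\Gamma_j&=\int_{j-1}^j\Ad_U^{-1}\Sigma\Sigma^*\Ad_U\,\rmd t,\\
Q&=\int_0^J\Ad_U^{-1}\Big(\Delta(\lambda)+b[\theta,X]+\tfrac12[\theta,[\theta,X]]\Big)\rmd t
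+\frac12\iint_{t'<t}[\zeta(t),\zeta(t')]\,\rmd t'\,\rmd t .
\end{align*}
The control cancels in $\Lambda_a-\Lambda_0$ and enters only through the isometries $\Ad_U$. For $|\xi|\le1$, the bound on $Q$ and the constant in $O(a^3)$ therefore depend only on the system and on $J$.

Write $\langle\mu,Q\rangle=\gamma+q(\xi)$, where $\gamma=\int_0^J\langle\lambda,\Delta(\lambda)\rangle\,\rmd t\ge0$. Then $q$ is a quadratic form,
\begin{equation}
q(\xi)=\frac12\sum_{i<j}\langle\mu,[\Gamma_j\xi_j,\Gamma_i\xi_i]\rangle+\sum_jq_j(\xi_j),
\qquad |q_j(\xi_j)|\le C_1|\xi_j|^2 .
\label{eq:q}
\end{equation}
Here $q_j$ collects the contributions of one unit interval, so $C_1$ depends only on the system. Finally, let
\[
A\xi=\Big(\sum_j\Gamma_j\xi_j,\ \int_0^Jb\,\rmd t,\ \int_0^J\psi\,\rmd t\Big).
\]
This linear map has rank at most $2n+1$.

\begin{lemma}[The Index Estimate]\label{lem:index}
There are $\kappa>0$ and a positive integer $T_*$, depending only on the system, with the following property. If $J=(k+1)T_*$, $u\in\K_J$, $\frac12\le|\mu|\le1$ and $\gamma\le\kappa$, then $q(\xi)\ge|\xi|^2$ on some $(k+1)$-dimensional subspace of $\ker A$.
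\end{lemma}

\begin{proof}
For a Borel probability measure $\nu$ on $G$, define
\begin{gather*}
\Gamma_\nu=\int\Ad_g^{-1}\Sigma\Sigma^*\Ad_g\,\rmd\nu(g),\qquad
\gamma_\nu=\int\langle\Ad_g\mu,\Delta(\Ad_g\mu)\rangle\,\rmd\nu(g),\\
\delta_\nu=\max_{|x|=|y|=1}\langle\mu,[\Gamma_\nu y,\Gamma_\nu x]\rangle .
\end{gather*}
The numbers $\gamma_\nu$ and $\delta_\nu$ are nonnegative. Suppose that both vanish, and take $g$ in the support of $\nu$. By \eqref{eq:Delta}, $\Delta(\Ad_g\mu)=0$. Every $x\in\ker\Gamma_\nu$ satisfies $\Sigma^*\Ad_gx=0$, so the image of the symmetric operator $\Gamma_\nu$ contains $\Ad_g^{-1}\fs$. Hence $\Ad_g\mu\perp[\fs,\fs]$, and (C) gives $\mu=0$.

The function $\gamma_\nu+\delta_\nu$ is thus positive on the set of pairs $(\nu,\mu)$ with $\frac12\le|\mu|\le1$. With the weak topology on measures, this set is compact and the function is continuous. Let $2\kappa>0$ be its minimum. Now take for $\nu$ the distribution of $U(t)$ over $j-1\le t\le j$. If $\gamma\le\kappa$, we conclude that for every $j$ there are unit vectors $x,y$ with
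\begin{equation}
\langle\mu,[\Gamma_jy,\Gamma_jx]\rangle\ge\kappa .
\label{eq:area}
\end{equation}

Choose an integer $r$ with $r\kappa/4\ge C_1+2$, and put $M=4r(2n+2)$. All the $\Gamma_j$ lie in the ball of operators of norm at most $\|\Sigma\|^2$. Cover this ball by $M'$ sets of diameter at most $(M\|\Sigma\|^2)^{-1}$, and define $T_*=MM'$. Among any $T_*$ consecutive indices there are $M$ whose operators lie in the same set of the cover. Let $\Gamma$ be one of these operators, and let $x,y$ satisfy \eqref{eq:area} for it.

Divide the $M$ selected indices, in increasing order, into $2n+2$ runs of length $4r$. Given $\alpha\in\mathbb{R}^{2n+2}$, let $\xi_j$ take the successive values
\[
\alpha_lx,\quad\alpha_ly,\quad-\alpha_lx,\quad-\alpha_ly
\]
on the $l$th run, each value $r$ times in a row. Put $\xi_j=0$ at all other indices. Then $|\xi|^2=4r|\alpha|^2$, and each run sums to zero. If every selected $\Gamma_j$ were equal to $\Gamma$, the first term of \eqref{eq:q} would be
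\[
r^2|\alpha|^2\langle\mu,[\Gamma y,\Gamma x]\rangle\ge\frac{r\kappa}{4}|\xi|^2 .
\]
Since $|[v,v']|\le2|v||v'|$, restoring the actual operators changes this term by at most $(2/M)\sum_{i<j}|\xi_i||\xi_j|\le|\xi|^2$. Therefore $q(\xi)\ge|\xi|^2$ on a subspace of dimension $2n+2$. This subspace contains a unit vector of $\ker A$.

Carry out the construction in each of $k+1$ successive groups of $T_*$ indices. The resulting vectors are orthonormal. Each satisfies $\sum_j\Gamma_j\xi_j=0$, so the cross terms between different groups in \eqref{eq:q} vanish. Their span is the required subspace.
\end{proof}

An index of $k+1$ is enough to choose a positive direction continuously over $k$ parameters, as shown in Appendix \ref{app:selection}.

\begin{lemma}\label{lem:select}
Let $S_z$, $z\in Z$, be quadratic forms on a Euclidean space, depending continuously on $z$. Let $Z_0\subset Z$ be closed, and suppose that for each $z\in Z_0$ we have $S_z(\xi)\ge|\xi|^2$ on some subspace of dimension $k+1$. Then there is a continuous map $z\mapsto\xi_z$ with $|\xi_z|\le1$ and $S_z(\xi_z)\ge|\xi_z|^2/4$ on $Z$, and with $|\xi_z|=1$ on $Z_0$.
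\end{lemma}

\begin{lemma}[The Descent Step]\label{lem:descent}
Let $J=(k+1)T_*$. There are $\eta_0>0$ and $0<c<1$ with the following property. Suppose that $0<\eta\le\eta_0$, that $u:Z\to\K_J$ and $W:Z\to G$ are continuous, and that $d(\EP(u_z),W_z)\le\eta$. Then some family $u_{z,s}$ in $\K_J$ starts at $u_z$ and satisfies
\[
d(\EP(u_{z,s}),W_z)\le2\eta,\qquad d(\EP(u_{z,1}),W_z)\le(1-c)\eta .
\]
\end{lemma}

\begin{proof}
Let $C_2\ge1$ be a bound for $|Q|$ over all $u$, $|\mu|\le1$ and $|\xi|\le1$. Define constants by
\[
c_1=\min\{\kappa,\tfrac14\},\qquad h=c_1/C_2^2,\qquad 1-3c=\max\{\sqrt{1-hc_1},\tfrac34\},
\]
so that $hC_2\le\frac14$ and $0<c\le\frac1{12}$. Put $a=\sqrt{h\eta}$. Take $\eta_0$ smaller than the injectivity radius of $G$. We may then write $W_z=\EP(u_z)\exp(\eta\mu_z)$, with $\mu_z$ continuous and $|\mu_z|\le1$.

The objects $\gamma_z,q_z,A_z$ associated with $(u_z,\mu_z)$ are continuous in $z$. By Lemma \ref{lem:index}, we can apply Lemma \ref{lem:select} with
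\[
S_z(\xi)=q_z(\xi)-R|A_z\xi|^2,\qquad Z_0=\{z:|\mu_z|\ge\tfrac12,\ \gamma_z\le\kappa\},
\]
for any $R>0$. The resulting vectors satisfy $q_z(\xi_z)\ge|\xi_z|^2/4+R|A_z\xi_z|^2$. The forms $q_z$ are uniformly bounded, so a large $R$ ensures that $|A_z\xi_z|\le a^2$.

Let $Q_z$ be the value of $Q$ for these data. If $|\mu_z|\ge\frac12$, then either $z\in Z_0$ or $\gamma_z>\kappa$, and in both cases $\langle\mu_z,Q_z\rangle\ge c_1$. Hence $|\mu_z-hQ_z|^2\le1-2hc_1+h^2C_2^2=1-hc_1$. If $|\mu_z|<\frac12$, then $|\mu_z-hQ_z|\le\frac34$. For all $z$ and $0\le s\le1$ we thus have
\begin{equation}
|\mu_z-hQ_z|\le1-3c,\qquad |\mu_z-s^2hQ_z|\le\tfrac54 .
\label{eq:descent}
\end{equation}

Let $b_{\av}$ and $\psi_{\av}$ be the time averages of $b$ and $\psi$. Both have norm at most $a^2$. For small $\eta_0$,
\[
\beta=1+sa(b-b_{\av}),\qquad
D=\Ad_{\exp(sa\theta)}\big(X+s^2a^2\Delta(\lambda)\big),\qquad
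w=u_z+sa(\psi-\psi_{\av})
\]
is a family of generalized controls of duration $J$ starting at $u_z$. Its generator differs from $\Lambda_{sa}$ by $O(a^3)$. By \eqref{eq:expansion} and the bound on $A_z\xi_z$, its endpoint is $\EP(u_z)\exp(s^2a^2Q_z+O(a^3))$.

The exponential map is $1$-Lipschitz, since its left-translated derivative is an average of isometries. The distance from this endpoint to $W_z$ is therefore at most
\[
\eta|\mu_z-s^2hQ_z|+O(\eta^{3/2}).
\]
The implied constant depends only on the system and on $J$. Choose $\eta_0$ so that the last term is at most $c\eta$, and apply Lemma \ref{lem:relax} with $\epsilon=c\eta$. Both conclusions follow from \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Proposition \ref{prop:exact}, it suffices to find approximate $k$-lifts in $\K_J$ for $J=(k+1)T_*$. Given $u_z$, $W_{z,s}$ and $\epsilon$, choose $\eta\le\eta_0$ with $3\eta<\epsilon$. Take a partition $0=s_0<\dots<s_r=1$ such that $d(W_{z,s},W_{z,s_i})\le c\eta$ for all $z$ and $s_i\le s\le s_{i+1}$.

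Suppose that the lift has been defined up to $s_i$ and has error at most $\eta$ there. Continue it over $[s_i,s_{i+1}]$ by Lemma \ref{lem:descent}, with target $W_{z,s_i}$. The error is at most $3\eta$ on this interval, and at most $(1-c)\eta+c\eta=\eta$ at $s_{i+1}$. Induction completes the lift.
\end{proof}

\subsection{The Criterion for Free Final Time}

\begin{proof}[Proof of Theorem \ref{thm:free}(i)]
Let $\mathfrak{m}=\Span(B-X_{\av})$. A linear functional that is nonnegative on $B-X_{\av}$ has mean zero on the orbit $\Ad_{\bar L}X-X_{\av}$, so it vanishes on $\mathfrak{m}$. Consequently there is $r>0$ such that $X_{\av}+x\in B$ for all $x\in\mathfrak{m}$ with $|x|\le r$. Since $X_{\av}\in\fL$, the space $\fb=\fL+\mathfrak{m}$ contains $X$ and $\fa$, and hence generates $\fg$.

Let $(T_z,u_z)$ be controls with rescaled trajectories $U_z$, and let $W_{z,s}$ start at their endpoints. Approximate $W_{z,0}^{-1}W_{z,s}$ uniformly by a smooth family $V_{z,s}$ starting at $\Id$. The path $t\mapsto U_z(t)V_{z,st}$ ends near $W_{z,s}$. Its generator has the form $T_zX+u_z+y_{z,s}$, where $y$ is a family starting at $0$.

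By Lemma \ref{lem:bracket} we may assume, at the cost of an arbitrarily small error, that $y$ is a family in $C([0,1],\fb)$. Using fixed linear maps, split it as $y_1+y_2$ with values in $\fL$ and $\mathfrak{m}$. With $\sigma=\|y_2\|_\infty/r$, put
\[
\beta=T_z+\sigma,\qquad D=\frac{T_zX+\sigma X_{\av}+y_2}{T_z+\sigma},\qquad w=u_z+y_1-\sigma X_{\av}.
\]
For $\sigma>0$, $D$ is a convex combination of $X$ and $X_{\av}+y_2/\sigma\in B$. For $\sigma=0$ it equals $X$. We thus have a family of generalized controls that starts at $(T_z,u_z)$ and has generator $T_zX+u_z+y$. Lemma \ref{lem:relax} gives approximate $k$-lifts for every $k$, and Proposition \ref{prop:exact} gives (a)--(c).

In particular, $\tau:\K^{\reg}(W)\to P(W)$ is a weak homotopy equivalence. Its domain is a metrizable Banach manifold by the implicit function theorem. Such manifolds have the homotopy type of CW complexes \cite{Palais}, as does $P(W)$ \cite{Milnor59}. Whitehead's theorem completes the proof.
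\end{proof}

For the converse we use the interaction picture,
\begin{equation}
U(t)=g(t)V(t),\qquad \dot g=ug,\qquad \dot V=(\Ad_g^{-1}X)V,\qquad g(0)=V(0)=\Id .
\label{eq:interaction}
\end{equation}
Here $g(t)\in L$, and $V$ moves with speed $|X|$ whatever the control.

\begin{proof}[Proof of Theorem \ref{thm:free}(ii)]
The component of $X_{\av}$ orthogonal to $\fL$ is nonzero and is fixed by $\bar L$. A suitable multiple $\phi$ of it therefore satisfies $\langle\phi,\Ad_gX\rangle=1$ for all $g\in\bar L$. Near $\Id$, use the coordinates $e^xe^y$ with $x\in\fL$ and $y\in\fL^\perp$, and define $f(e^xe^y)=\langle\phi,y\rangle$. The differential of $f$ at $\Id$ is $\langle\phi,\cdot\rangle$. By \eqref{eq:interaction}, $f(V(T))=T+O(T^2)$ uniformly in the control. Choose $T_0$ so that, whenever $T\le T_0$, the point $V(T)$ lies in the chart and
\[
T/2\le f(V(T))\le2T .
\]

On $\K(W)$ we have $V(T)\in LW$. This coset is a second countable immersed submanifold, so it meets the chart in countably many slices $y=\text{const}$. It follows that $f(V(T))$ is constant along any path in $\K(W)$ whose durations are at most $T_0$. A path in $\K(W)$ that begins with duration less than $T_0/4$ can therefore never reach duration $T_0$.

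Let $u$ be a regular control of duration less than $T_0/4$. The endpoints $W$ of such controls form a nonempty open set. By controllability, some control of duration at least $T_0$ has endpoint $\Id$. Since $\pi_1(G)$ is finite, repeating it gives one whose trajectory is a contractible loop. Append this control to $u$. The result is regular, and its trajectory is homotopic to that of $u$ in $P(W)$. It cannot be joined to $u$ in $\K(W)$.
\end{proof}

\section{Fiber Topologies in Scalar Quantum Control}
\label{sec:scalar}

We now take $G=\SUN$ with $N\ge2$, so that the Hamiltonians are traceless.

\subsection{Generic Systems}

Call a scalar system $H_0+\mathcal{E}(t)H_1$ \emph{generic} if it has the following two properties.
\begin{enumerate}
\item[(G1)] Every integer linear relation among the eigenvalues of $H_1$ is a multiple of $\Tr H_1=0$.
\item[(G2)] In the eigenbasis of $H_1$, no off-diagonal entry of $H_0$ vanishes.
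\end{enumerate}
The first condition excludes countably many hyperplanes of spectra. For each remaining $H_1$, the second excludes finitely many proper subspaces. Lebesgue almost every pair $(H_0,H_1)$ is therefore generic.

\begin{theorem}\label{thm:generic}
Every generic scalar system satisfies \textup{(C)}. Consequently, for all $W\in\SUN$ and $j\ge0$,
\[
\pi_j\big(\K_T^{\reg}(W)\big)\cong\pi_{j+1}\big(\SUN\big)\qquad\text{whenever }T>(j+2)T_* .
\]
\end{theorem}

\begin{proof}
Diagonalize $H_1$. By (G1) and Kronecker's theorem, $\bar L$ is the full diagonal torus. Let $X'$ be the off-diagonal part of $X$, and let $\lambda$ satisfy the premises of (C). For an orthonormal basis $\{\theta_i\}$ of $\bar\fL$, an entrywise computation gives
\[
\sum_i[\theta_i,[\theta_i,X]]=-2X' .
\]
The left side lies in $[\fs,\fs]$, so $\langle\lambda,X'\rangle=0$. The function
\[
g\mapsto\langle\lambda,\Ad_gX-X\rangle=\langle\lambda,\Ad_gX'\rangle=\sum_{j\ne l}\overline{\lambda_{jl}}\,X_{jl}\,g_{jj}g_{ll}^{-1}
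\]
is thus nonpositive on $\bar L$ and has mean zero. It must vanish. The characters $g_{jj}g_{ll}^{-1}$ are distinct, so (G2) forces $\lambda$ to be diagonal. Then $[\lambda,X]\in\fs$, and
\[
0=\langle\lambda,[X,[\lambda,X]]\rangle=|[\lambda,X]|^2 .
\]
By (G2) again, $\lambda$ is a multiple of $\Id$, and hence zero. This proves (C). The isomorphism follows from Theorem \ref{thm:fixed}(b) with $k=j+1$.
\end{proof}

In particular, the regular controls producing $W$ form a path connected set for $T>2T_*$ and a simply connected set for $T>3T_*$. Their second homotopy group is $\mathbb{Z}$ for $T>4T_*$. If $W$ is a regular value of $\EP$ on $\K_T$, these are statements about the entire fiber.

\subsection{Optimality of the Linear Range}

No scalar system satisfies the loop space theorem in all degrees at a fixed time.

\begin{theorem}\label{thm:sharp}
Consider any scalar system on $\SUN$, and let $\varrho$ be the injectivity radius of $\SUN$. If $\tau:\mathcal{F}\to P(W)$ is $k$-connected for some subset $\mathcal{F}\subset\K_T(W)$, then
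\[
k\le(N^2-1)\big(T|H_0|/\varrho+1\big)+1 .
\]
\end{theorem}

\begin{proof}
In \eqref{eq:interaction} we now have $g(t)=\exp(v(t)Y_1)$, where $v(t)=\int_0^t\mathcal{E}$. Put $r=\lfloor T|H_0|/\varrho\rfloor+1$ and $t_j=jT/r$. Each arc of $V$ between consecutive times $t_j$ is shorter than $\varrho$. Replacing a growing initial part of each arc by the minimal geodesic deforms $V$ into a broken geodesic, as in \cite[\S16]{Milnor63}. At the same time, deform $v$ linearly into $t\mapsto tv(T)/T$. These deformations are continuous in the control and fix the endpoints of $U$.

The final path is a continuous function of $v(T),V(t_1),\dots,V(t_{r-1})$, because $V(T)=\exp(-v(T)Y_1)W$. Up to homotopy, $\tau$ therefore factors through an open subset of $\mathbb{R}\times G^{r-1}$, and it induces zero in homology above degree $nr$, where $n=N^2-1$. A $k$-connected map is surjective in homology through degree $k$, and $\Omega\SUN$ has nonzero integral homology in every even degree \cite{Bott}. Hence $k\le nr+1$.
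\end{proof}

\subsection{Free Final Time}

If $H_1$ is diagonal with simple spectrum, then $X_{\av}$ is the diagonal part of $X$. For such a controllable scalar system, Theorem \ref{thm:free} says that $\tau$ is a homotopy equivalence on the regular part of every free time fiber exactly when the diagonal part of $H_0$ is a multiple of $H_1$.

For $N=2$ this is automatic. The two-level result of \cite[App.~E]{DR} thus carries over from trajectories to regular controls. Such a transfer to control space was suggested there. For $N\ge3$ the equivalence holds, for example, when $H_0$ has zero diagonal, but it fails for almost every pair $(H_0,H_1)$.

\subsection{Pure States and Density Matrices}

Let $\mathcal{M}$ be a homogeneous space of $G$, such as complex projective space or a flag manifold of density matrices. Let $\varpi:G\to\mathcal{M}$ be the orbit map through the initial state. Since $\varpi$ is a fiber bundle, $\pi_j(G,\varpi^{-1}\mathcal{B})\cong\pi_j(\mathcal{M},\mathcal{B})$ for every nonempty $\mathcal{B}\subset\mathcal{M}$. Projection is therefore a weak equivalence from $P(\varpi^{-1}\mathcal{B})$ to the space of paths in $\mathcal{M}$ from the initial state to $\mathcal{B}$. Statements (b) and (c) carry over to $\mathcal{M}$ with the same $T_*$, where regularity still refers to the propagator.

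\section{Connectedness of Landscape Level Sets}
\label{sec:level}

Assume (C) on $\SUN$ and let $T>2T_*$. Because $\SUN$ is simply connected, the path components of $P(\A)$ correspond to those of $\A$. By Theorem \ref{thm:fixed}, so do the path components of $\K_T^{\reg}(\A)$, and those of $\K_T(\A)$ when $\A$ is open.

Consider the observable landscape $F(U)=\Tr(U\rho_0U^\dagger O)$. On the unitary orbit of $\rho_0$, the function $\Tr(\rho O)$ is a component of the moment map of a torus action, so its level sets are connected \cite{Atiyah}. The stabilizer of $\rho_0$ in $\SUN$ is connected. The level sets of $F$ are thus connected real algebraic sets, and hence path connected. Since $F$ is a closed map onto an interval with connected fibers, the open sets $\{F>c\}$ are connected too. We obtain two conclusions.
\begin{enumerate}
\item The regular controls in any level set of $F\circ\EP$, including the maximal one, form a path connected set.
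\item For every $\epsilon>0$, the set of \emph{all} $u\in\K_T$ with $F(\EP(u))>\max F-\epsilon$ is path connected.
\end{enumerate}
In the same way, the set of all controls whose propagator is at distance less than $\epsilon$ from a given gate is path connected. For generic scalar systems and long times, this proves the connectedness of the nearly optimal sets observed in \cite{Fan}. The required time does not depend on the objective or on $\epsilon$.

The entire fiber $\K_T(W)$ is also connected for a residual set of targets. To see this, take a countable base $\{\mathcal{O}_i\}$ of $\K_T$. Each $\EP(\mathcal{O}_i^{\reg})$ is open, so its boundary is closed and nowhere dense. Let $W$ avoid all these boundaries. If $\mathcal{O}_i$ meets $\K_T(W)$, then $W$ lies in the closure of $\EP(\mathcal{O}_i^{\reg})$ by density of the regular controls, and hence in that set itself. The connected set $\K_T^{\reg}(W)$ is therefore dense in $\K_T(W)$.

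\section{Conclusions}
\label{sec:conclusion}

The loop space description of control fibers extends to the regular controls of almost every scalar quantum system at long fixed times. It holds in a range of degrees proportional to the final time, and this order of growth cannot be improved. For open target sets the singular controls may be retained. With free final time, the description holds for the regular controls of a controllable system, in all degrees and for all targets, exactly when the averaged drift lies in the Lie algebra generated by the controls.

We have not shown that the singular controls can be retained in Theorem \ref{thm:fixed}(b) when the target is a single critical value. The constant $T_*$ comes from compactness and a covering argument, and its true dependence on the Hamiltonians and on the number of levels is not determined here.

\appendix

\section{Regular Controls and the Correction Map}
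\label{app:regular}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
(i) Let $\omega=\sum_i\omega_iY_i$, where the $\omega_i$ are bounded increasing functions whose sets of jumps are dense and pairwise disjoint. Suppose that $u=v+s\omega$ is singular on some subinterval. By \eqref{eq:derivative}, there is $\mu\ne0$ such that $\lambda(t)=\Ad_{U(t)}\mu$ is orthogonal to $\fa$ on that interval.

Let $\mathfrak{i}\supset\fa$ be the space of vectors orthogonal to all these $\lambda(t)$. For $x\in\mathfrak{i}$, differentiation gives $\langle\lambda(t),[TX+u(t),x]\rangle=0$ almost everywhere. The one-sided limits of this expression vanish as well. Comparing them at the jumps of $\omega_i$ gives $\langle\lambda(t),[Y_i,x]\rangle=0$ on a dense set, and hence on the whole interval. Thus $[Y_i,x]\in\mathfrak{i}$, and then also $[X,x]\in\mathfrak{i}$.

By controllability, $\mathfrak{i}$ is an ideal, and $\fg/\mathfrak{i}$ is generated by the image of $X$. A semisimple algebra has no nonzero abelian quotient. Hence $\mathfrak{i}=\fg$, contradicting $\mu\ne0$.

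(ii) Work in rescaled time. Continuous functions are dense in $L^p$, and surjectivity is an open condition. By compactness there is a finite dimensional space of continuous functions on which the map \eqref{eq:derivative} is onto for every $u$ near $\mathcal{C}$. Fix an inner product on this space, and let $E_u$ be the right inverse of least norm. It is continuous in $u$. The map
\[
f_u(x)=\log\big(\EP(u)^{-1}\EP(u+E_ux)\big),\qquad x\in\fg,
\]
has $f_u(0)=0$ and $Df_u(0)=\mathrm{id}$, and $Df_u(x)$ is jointly continuous in $(u,x)$. For some $\epsilon>0$ below the injectivity radius, we therefore have $\|Df_u(x)-\mathrm{id}\|\le\frac12$ for all $u$ near $\mathcal{C}$ and $|x|\le2\epsilon$.

If $d(\EP(u),W)<\epsilon$, the contraction principle gives a unique solution of $f_u(x)=\log(\EP(u)^{-1}W)$ in this ball, continuous in $(u,W)$. Put $u^W=u+E_ux$. This control is regular because $Df_u(x)$ is invertible.
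\end{proof}

\section{Approximation of Generalized Controls}
\label{app:approx}

Rescale to $\ell=1$. The trajectories of two generators satisfy $\frac{\rmd}{\rmd t}(U^{-1}U')=U^{-1}(\Lambda'-\Lambda)U'$. Integrating directly, or by parts, gives
\begin{align}
|\Phi(\Lambda')-\Phi(\Lambda)|&\le\|\Lambda'-\Lambda\|_1,\label{eq:strong}\\
|\Phi(\Lambda')-\Phi(\Lambda)|&\le\big(1+\|\Lambda\|_1+\|\Lambda'\|_1\big)\sup_t\Big|\int_0^t(\Lambda'-\Lambda)\Big| .\label{eq:weak}
\end{align}
The matrix norm and $d$ define equivalent metrics on $G$. If $g:[0,1]\to G$ is absolutely continuous and $g(0)=g(1)=\Id$, then replacing $U$ by $gU$ shows that
\begin{equation}
\Phi(\Lambda)=\Phi(\Ad_g\Lambda+\dot gg^{-1}).
\label{eq:gauge}
\end{equation}

Let $\mathcal{S}_\delta$ multiply a function by the indicator of $[2\delta,1-2\delta]$ and then convolve it with a smooth probability density supported in $[-\delta,\delta]$. This is a bounded linear map from $L^1$ to $C^1$, and its values vanish at $0$ and $1$. As $\delta\to0$, it tends to the identity in $L^1$, uniformly on compact sets.

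\begin{proof}[Proof of Lemma \ref{lem:bracket}]
There is a chain of subspaces from $\fb$ to $\fh$ in which each step has the form $\fb_{i+1}=\fb_i\oplus\mathbb{R}[E,E']$ with $E,E'\in\fb_i$. It suffices to replace a family in $L^1([0,1],\fb_{i+1})$ by one in $L^1([0,1],\fb_i)$. After the last such replacement, we apply $\mathcal{S}_\delta$ and use \eqref{eq:strong}.

Write $y=y_0+c[E,E']$, where $y_0$ takes values in $\fb_i$, and let $\sigma=\|c\|_1^{1/2}$. The function $c/\sigma$, taken to be zero when $c=0$, has $L^1$ norm $\sigma$ and is continuous in the parameters. For $0<\alpha<1$ and a positive integer $M$, define
\[
v=\alpha\sigma\sin2\pi Mt,\qquad f=-\frac{2c}{\alpha\sigma}\sin2\pi Mt,\qquad \tilde y=y_0+fE'+\dot vE .
\]
The family $\tilde y$ takes values in $\fb_i$ and starts at $0$. By \eqref{eq:gauge}, $\Lambda+\tilde y$ has the same endpoint as
\[
\Ad_{\exp(-vE)}(\Lambda+y_0+fE')=\Lambda+y+\big(fE'-c\cos(4\pi Mt)[E,E']\big)+O(\alpha).
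\]
The remainder is measured in $L^1$ and is uniform in $M,z,s$. It is bounded by a constant times $\|v\|_\infty\|\Lambda+y_0\|_1+\|v\|_\infty^2\|f\|_1$.

First choose $\alpha$ so that the remainder is negligible by \eqref{eq:strong}. The term in parentheses then stays bounded in $L^1$ as $M\to\infty$. Its primitive tends to zero uniformly in $t,z,s$, because the Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. Now apply \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relax}]
We make four replacements. Each preserves the durations $T=T_{z,s}$ and the start $(T_z,X,u_z)$.

\emph{Reduction of $w$ to $\fL$.} By \eqref{eq:malcev} and invariance of the inner product, $\bar\fL\cap\fL^\perp$ is central in $\bar\fL$. Let $w'$ be the component of $w$ in this space. It has integral zero, so \eqref{eq:gauge} applies to $g(t)=\exp(-\int_0^tw')$. The generalized control $(\beta,\Ad_gD,w-w')$ has the same endpoint as before. We may thus assume that $w$ takes values in $\fL$.

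\emph{Reduction of $\beta$ to a constant.} The change of time $t'=T^{-1}\int_0^t\beta$ replaces $(\beta,D,w)$ by $(T,D,Tw/\beta)$, read as functions of $t'$. The endpoint is unchanged. These changes of time are uniformly bi-Lipschitz and depend continuously on $(z,s)$ in the uniform norm. Composition with their inverses preserves continuity in $L^1$, as one sees by approximating with continuous functions.

\emph{Reduction of $D$ to $X$.} The set $\conv(\Ad_LX)$ is dense in $B$. Given $\epsilon'>0$, cover $B$ by finitely many open $\epsilon'$-balls centered in this set, one of them at $X$. Take a subordinate partition of unity that gives this last ball weight one at $X$. Expanding the centers as convex combinations, we obtain $g_0=\Id,g_1,\dots,g_r\in L$ and continuous functions $\chi_j:B\to[0,1]$ with
\[
\sum_j\chi_j=1,\qquad\chi_0(X)=1,\qquad\Big|\sum_j\chi_j(D)\Ad_{g_j}^{-1}X-D\Big|<\epsilon' .
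\]
Choose a smooth curve $\varphi:[0,r]\to L$ with $\varphi(j)=g_j$. Divide $[0,1]$ into $M$ equal cells. On each cell $I$, let $v$ take the values $0,\dots,r$ in order, taking the value $j$ for a time $\int_I\chi_j(D(t))\,\rmd t$. Then $v$ is a family in $L^1$ starting at $0$, and
\[
\sup_t\Big|\int_0^t\big(\Ad_{\varphi(v)}^{-1}X-D\big)\Big|\le\epsilon'+2|X|/M .
\]
By \eqref{eq:weak}, replacing $D$ by $\Ad_{\varphi(v)}^{-1}X$ changes the endpoints arbitrarily little when $\epsilon'$ is small and $M$ is large. By \eqref{eq:strong}, the same is true of then replacing $v$ by $\mathcal{S}_\delta v$ for small $\delta$. Now \eqref{eq:gauge}, with $g=\varphi(\mathcal{S}_\delta v)$, turns the generator into $TX+\tilde w$, where $\tilde w=\Ad_gw+\dot gg^{-1}$ is a family in $L^1([0,1],\fL)$ starting at $u_z$.

\emph{Reduction of $\tilde w$ to $\fa$.} Apply Lemma \ref{lem:bracket} with $\fb=\fa$, $\Lambda=TX+u_z$ and $y=\tilde w-u_z$. The resulting $y'$ is continuous in the uniform norm, so $(T,u_z+y')$ is the required family in $\K$.
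\end{proof}

\section{Continuous Choice of a Positive Direction}
\label{app:selection}

\begin{proof}[Proof of Lemma \ref{lem:select}]
If $Z_0$ is empty, take $\xi_z=0$. Otherwise, regard the forms as symmetric operators on $\mathbb{R}^e$. Approximate them within $\frac14$ in operator norm by symmetric operators $S'_z$ that are polynomial in $z$. Choose a smooth function $\chi$ that vanishes on $(-\infty,\frac12]$ and is positive elsewhere, and put $P_z=\chi(S'_z)$. This operator is smooth in $z$. On its image, $S_z(\xi)\ge|\xi|^2/4$. For $z\in Z_0$, the min-max principle shows that its rank is at least $k+1$.

Near any point of $Z_0$, some $k+1$ rows of $P_z$ are linearly independent. The pairs $(z,x)$ for which these rows annihilate $x$ form a smooth manifold of dimension $k+e-(k+1)=e-1$. Its projection to $\mathbb{R}^e$ has measure zero. Finitely many such neighborhoods cover $Z_0$, so some $x$ satisfies $P_zx\ne0$ for all $z\in Z_0$. With $\delta=\min_{z\in Z_0}|P_zx|$, the vectors $\xi_z=P_zx/\max\{|P_zx|,\delta\}$ have the required properties.
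\end{proof}

\end{document}
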